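# The Price of Unknown Weights in Stochastic Aligned Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several losses share a minimizer, any nonnegative weighting of them can be used for training, and some weightings are far less noisy than any single loss. Kretzu, Ullrich and Efroni (2025) analyzed convex Aligned Multi-Objective Optimization (AMOO) with exact feedback and left the stochastic setting open. We ask how closely one run on $m$ noisy objectives can match, for every weighting at once, the guarantee of SGD tuned to that weighting. We show that the optimal loss factor is $m^{1/3}$, up to logarithms. The upper bound is attained by a reweighted SGD method that learns the noise covariance online and has no dependence on the parameter dimension. The lower bound holds for all randomized algorithms with access to the full stochastic Jacobian. Alignment is essential: if the objectives only have jointly attainable target values, the factor is at least of order $\sqrt m$.

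## 1 Introduction

Training on several tasks or rewards often helps all of them. Efroni et al. (2025) model this by objectives $f_1,\dots,f_m$ with a common minimizer, and they exploit weightings $f_w=\sum_iw_if_i$ with good curvature. Kretzu et al. (2025) remove strong convexity and show that the largest optimality gap can be reduced at a rate independent of $m$. In the convex setting, then, additional objectives do no harm.

Under noise they can also help. Averaging $s$ objectives with independent noise divides the noise by $\sqrt s$, and negatively correlated objectives can cancel it altogether. The optimizer does not know which weighting combines a strong signal with little noise. This raises the following question.

*Can a single run achieve, for all $w\ge0$ simultaneously, the error guarantee of SGD run on $f_w$ alone?*

We call the factor lost in this comparison the *price*. Learning a vector of $m$ weights with standard tools costs $\sqrt m$. We show that under alignment the price is $m^{1/3}$.

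| Setting | Price |
|---|---|
| Any algorithm (Theorem 1) | $\Omega((m/\log m)^{1/3})$ |
| `NASH-AMOO`, all weightings (Theorem 2) | $\tilde O(m^{1/3})$ |
| The same run, weightings listed in advance (Theorem 2) | $\tilde O(1)$ |
| Any algorithm, targets attainable but not minimal (Proposition 2) | $\Omega(\sqrt m)$ |

*Table 1: Main results. $\tilde O$ hides logarithms of $m$, the number of iterations, the list size and the inverse failure probability.*

Section 4 defines the metric and proves the lower bound. Section 5 presents the algorithm. Its key step shows that every weighting is dominated, coordinate by coordinate, by a Nash bargaining weight vector plus a slowly moving mixture of $m$ signed vectors. Section 6 shows what is lost without alignment.

## 2 Preliminaries: Stochastic Aligned Multi-Objective Optimization

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and let $\mathcal X$ be a closed convex set of diameter at most $D$. Put $f_i^\star=\min_{\mathcal X}f_i$ and
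$$\Delta(x)=(f_i(x)-f_i^\star)_{i\in[m]}.$$
Then $\Delta\ge0$ on $\mathcal X$. The objectives are *aligned* if $\Delta(x_\star)=0$ for some $x_\star\in\mathcal X$. In that case $\langle w,\Delta(x)\rangle$ is the optimality gap of $f_w$ for every $w\geq0$.

As in Kretzu et al. (2025), the values $f_i^\star$ are given. A query at $x\in\mathcal X$ returns a fresh random pair $Y\in\mathbb R^m$, $J\in\mathbb R^{n\times m}$ with
$$\mathbb EY=\Delta(x),\qquad \mathbb E\,Je_i\in\partial f_i(x).$$
The noise may be arbitrarily correlated across objectives, and its law may depend on $x$. Define
$$H=YY^\top+D^2J^\top J,\qquad \sigma(w)^2=\sup_{x\in\mathcal X}\mathbb E\,w^\top Hw .$$
The function $\sigma$ is unknown. The algorithm knows only a matrix $\Lambda\succ0$ with $H\preceq\Lambda$ almost surely. For example, if $Y_i^2+D^2\|Je_i\|^2\le B^2$ for all $i$, then $\Lambda=mB^2I$ is valid. An algorithm makes $K$ queries and returns a point of $\mathcal X$. We assume $m,K\ge2$.

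**Additional notation.** We write $\|v\|_A^2=v^\top Av$. Inequalities, reciprocals and logarithms of vectors are coordinatewise. $\mathbb E_k$ is the expectation given everything that precedes the $k$-th answer.

## 3 Prior Work

The AMOO analyses of Efroni et al. (2025) and Kretzu et al. (2025) assume exact feedback. Recent stochastic multi-objective analyses, such as Chen (2026) and Chayti et al. (2026), concern Pareto stationarity.

The closest stochastic guarantees come from saddle-point methods. Stochastic mirror descent (Nemirovski et al., 2009) bounds the largest gap by $O(B\sqrt{\log m/K})$. Agarwal and Zhang (2022) and Zhang et al. (2023) also estimate the optimal values and allow a separate scale for each objective. Such results control $f_w$ by summing individual bounds, so they do not capture cancellation of noise between objectives.

Full-matrix online learners do capture cancellation. Their regret against $w$ has leading term $\tilde O\big(\sqrt{m\sum_k\langle w,Y_k\rangle^2}\big)$ (Cutkosky, 2020), which corresponds to a price of order $\sqrt m$.

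We borrow several tools.

- Our base weights are a monotone online version of the bargaining weights of Nash-MTL (Navon et al., 2022).
- The mixture update combines Prod (Cesa-Bianchi et al., 2007), fixed share (Herbster and Warmuth, 1998), and a second-order correction as in Steinhardt and Liang (2014).
- The lower bound hides a gradient coordinate behind a rare event, as in Arjevani et al. (2023).
- Proposition 1 uses the sparse-mixture argument of Ingster (1997).

The main new ingredients are the domination lemma (Lemma 4) and the hard family in Theorem 1.

## 4 The Normalized Maximum-Gap Metric & A Lower Bound

Projected SGD on $f_w$ with a tuned step has expected gap at most $\sigma(w)/\sqrt K$. We add the usual Bernstein range term and define
$$R_K(w)=\frac{\sigma(w)}{\sqrt K}+\frac{\|w\|_\Lambda}{K},\qquad
\mathrm{NMG}(x)=\sup_{w\ge0,\;w\ne0}\frac{\langle w,\Delta(x)\rangle}{R_K(w)} .$$
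The maximum gap $\mathrm{MG}(x)=\max_i\Delta_i(x)$ of Kretzu et al. is the same supremum with $\|w\|_1$ in the denominator.

A bound on NMG lets us use the best weighting without identifying it. Let $\mathcal C_\star$ be the set of common minimizers. If some $w$ satisfies $\langle w,\Delta(x)\rangle\ge\mu_w\operatorname{dist}(x,\mathcal C_\star)^p$, then
$$\operatorname{dist}(x,\mathcal C_\star)^p\le\mathrm{NMG}(x)\,R_K(w)/\mu_w .$$

The quantity $\sigma(w)$ includes the loss values, which SGD does not use. This changes it by at most a factor $\sqrt2$ when $J$ consists of gradients of smooth sample losses and $Y_i=\ell_i(x,z)-\ell_i(x_\star,z)$, as in realizable regression. To see this, integrate the gradient along the segment from $x_\star$ to $x$.

**Theorem 1 (Lower bound for all algorithms).** *There are constants $c,m_0>0$ such that the following holds for $m\ge m_0$ and $K\ge m^2$. For every randomized algorithm there are smooth convex aligned objectives, an oracle, and a fixed $w\in\{0,1\}^m\setminus\{0\}$ for which the output $\hat x$ satisfies*
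$$\langle w,\Delta(\hat x)\rangle\ge c\,(m/\log m)^{1/3}R_K(w)$$
*with probability at least $0.9$.*

The instance has a hidden set of objectives and a hidden direction. The direction becomes visible only at points that single out members of the set. The loss values are too noisy to identify those members.

*Proof.* **The objectives.** Set
$$b=\lfloor(m/\log m)^{1/3}\rfloor\ge2,\qquad \epsilon=\frac{1}{100\sqrt K},\qquad r=\sqrt{\frac b{2m}},\qquad B=\sqrt{\log m}.$$
Write $x=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^d$, where $d$ is large in terms of $m$ and $K$. Let $\mathcal X$ be the product of the two unit balls, so $D^2=8$.

Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,bt\}\}$. Let
$$\Phi(z)=\max\Big\{-\langle\alpha,z\rangle-\tfrac12\|\alpha\|^2:\ \alpha\in[0,1/b]^m,\ \textstyle\sum_i\alpha_i=1\Big\}.$$
The maximizer $\alpha(z)$ is the Euclidean projection of $-z$ onto the feasible set. Thus $\Phi$ is convex and $\nabla\Phi=-\alpha$ is 1-Lipschitz.

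The hidden parameters are $\theta\in\{0,1\}^m$ and $j_\star\in[d]$. With $s=\zeta_{j_\star}$ and $z=\xi/r+s\theta$, define
$$f_i(x)=\epsilon\,\theta_i\,\psi(1-s)+\epsilon\,\psi\big(z_i+\Phi(z)+2(1-s)/b\big).\tag{1}$$
These functions are smooth, convex and nonnegative.

Write $|\theta|=\sum_i\theta_i$, and call $\theta$ *typical* if $m/(2b)\le|\theta|\le2m/b$. For typical $\theta$, the point $x_\star=(-r\theta,e_{j_\star})$ lies in $\mathcal X$. It has $s=1$ and $z=0$. Since $\Phi(0)\le0$, every $f_i$ vanishes there. Hence the objectives are aligned, with $f_i^\star=0$.

Let $t_i\in[0,1]$ be the value of $\psi'$ at the argument of the second term of (1). Let $\gamma=\langle\alpha(z),\theta\rangle+2/b\le2$. Then
$$\nabla_\xi f_i=\frac\epsilon r\,t_i\,(e_i-\alpha(z)),\qquad
g_i:=-\partial_sf_i=\epsilon\big[\theta_i\psi'(1-s)-t_i(\theta_i-\gamma)\big].\tag{2}$$
Since $1/r\le\sqrt m$, the following bounds hold on $\mathcal X$ for every $\theta$:
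$$f_i\le8\epsilon\sqrt m\le B/2,\qquad \|\nabla_\xi f_i\|_\infty\le\epsilon\sqrt m,\qquad\|\nabla_\xi f_i\|^2\le2m\epsilon^2,\qquad |g_i|\le3\epsilon .$$

**The oracle.** Put $\Sigma=I+b^{-2}\mathbf 1\mathbf 1^\top$ and $\pi=\epsilon^2+\|g\|_{\Sigma^{-1}}^2\le10m\epsilon^2\le1$. The following draws are independent.

- Each $Y_i\in\{\pm B\}$ has mean $f_i(x)$.
- Each entry of the $\xi$-block of $J$ lies in $\{\pm\epsilon\sqrt m\}$ and has the correct mean.
- With probability $\pi$ a *reveal* occurs, and the $\zeta$-block of $J$ is $-e_{j_\star}g^\top/\pi$. Otherwise this block is zero.

The oracle is unbiased. Since $m^2\epsilon^2\le10^{-4}$, we have $\mathbb EYY^\top\preceq(B^2+1)I$. The Gram matrix of the $\xi$-block has expectation at most $3m^2\epsilon^2I\preceq I$ and is always at most $mI$. Also $gg^\top\preceq\pi\Sigma$ and $\pi\ge\epsilon^2$. Therefore
$$\mathbb EH\preceq(B^2+9)I+8\Sigma,\qquad H\preceq m(B^2+8)I+8\epsilon^{-2}\Sigma\preceq\Lambda:=9\epsilon^{-2}\Sigma .$$
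Neither bound depends on the hidden parameters, so both may be given to the algorithm.

For typical $\theta$ we have $|\theta|/b^2\ge(\log m)/2$. Hence, for an absolute constant $C$,
$$R_K(\theta)\le \frac{C|\theta|}{b\sqrt K}.\tag{3}$$

**The direction stays hidden.** Appendix A proves the following lemma.

**Lemma 1.** *Draw the $\theta_i$ independently from Bernoulli$(1/b)$, and draw $j_\star$ uniformly and independently. If $m\geq m_0$ and $d$ is large enough, then for every algorithm, with probability at least $0.9$, $\theta$ is typical and $\hat\zeta_{j_\star}\le1/2$.*

By averaging, some typical $\theta$ and some $j_\star$ give $\hat\zeta_{j_\star}\le1/2$ with probability at least $0.9$. On that event,
$$\langle\theta,\Delta(\hat x)\rangle\ge\epsilon|\theta|\psi(1/2)\ge\epsilon|\theta|/4 .$$
By (3), this is at least $bR_K(\theta)/(400C)$. Take $w=\theta$. ∎

The matrix $\Lambda$ in this construction grows with $K$. A polynomial price remains even for the simplest bounded noise.

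**Proposition 1.** *Let $m\geq m_0$ and $K\ge m$. For every algorithm there is an aligned instance on $[-1,1]$, with all oracle entries in $\{\pm1\}$ and $\Lambda=5mI$, on which $\mathrm{NMG}(\hat x)\ge c\,m^{1/4}$ with probability at least $0.4$.*

The proof is in Appendix D.

## 5 An Optimizer for Stochastic AMOO

### 5.1 Nash Bargaining Method for AMOO (`NASH-AMOO`)

The algorithm accepts a finite list $\mathcal W$ of nonzero nonnegative weightings of special interest. A natural choice consists of $e_1,\dots,e_m$ and the equal weights. Let $\mathcal I=\{0\}\sqcup[m]\sqcup\mathcal W$, and put
$$N=|\mathcal I|,\qquad M=2m\log(2K+2),\qquad\kappa=(2M)^{-1/3}.$$

> **Algorithm 1: `NASH-AMOO`**
>
> **Initialize** $x_1\in\mathcal X$, $V_1=\Lambda$, $c_0=0$, and $\tilde p_1$ uniform on $\mathcal I$.
>
> **For** $k=1,\dots,K$:
>
> 1. *Base weights.* Set
> $$c_k=\arg\min_{c\ge c_{k-1}}\Big\{\frac{c^\top V_k^{-1}c}{2M}-\sum_i\log c_i\Big\},\qquad u_k=\frac{V_k^{-1}c_k}{M}.$$
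> 2. *Corrections.* Set $A_k=V_k+\kappa^4\operatorname{Diag}(c_k)^2$. Let $Q_k$ have columns
> $$q_{k,0}=0,\qquad q_{k,j}=\kappa^2c_{k,j}A_k^{-1}e_j\ \ (j\in[m]),\qquad q_{k,v}=v/\|v\|_{V_k}\ \ (v\in\mathcal W).$$
> 3. *Mixture.* Let $p_k$ minimize $\mathrm{KL}(p\,\|\,\tilde p_k)$ over probability vectors with $u_k+Q_kp\ge0$. Set $w_k=u_k+Q_kp_k$.
> 4. *SGD step.* Query $x_k$. Set $x_{k+1}=\Pi_{\mathcal X}(x_k-D^2J_kw_k)$ and $V_{k+1}=V_k+H_k$.
> 5. *Update.* With $y_{k,j}=\langle q_{k,j},Y_k\rangle$, $h_{k,j}=\|q_{k,j}\|_{H_k}^2$ and $a_k=\frac15(y_k-\frac32h_k)$, set
> $$\tilde p_{k+1,j}=\Big(1-\frac1K\Big)\frac{p_{k,j}(1+a_{k,j})}{1+\langle p_k,a_k\rangle}+\frac1{KN}.$$
>
> **Return** $\bar x=\frac1K\sum_{k=1}^Kx_k$.

For $\delta\in(0,1/2)$, let $L=\log(4N^2K^2/\delta)$ and
$$\rho(w)=\begin{cases}40L,&w\in\mathcal W,\\ 40L\,\big(4m\log(2K+2)\big)^{1/3},&\text{otherwise.}\end{cases}$$

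**Theorem 2 (Convergence of `NASH-AMOO`).** *For aligned objectives, with probability at least $1-2\delta$, the following hold for all $w\ge0$ simultaneously.*

*(1) In general,*
$$\langle w,\Delta(\bar x)\rangle\le\rho(w)\Big(\frac{\sqrt2\,\sigma(w)}{\sqrt K}+\frac{\sqrt L\,\|w\|_\Lambda}{K}\Big).$$
*In particular, $\mathrm{NMG}(\bar x)=\tilde O(m^{1/3})$.*

*(2) If $f_w$ is $\beta_w$-smooth and $\nabla f_w(x_\star)=0$, then*
$$\langle w,\Delta(\bar x)\rangle\le2\rho(w)\Big(\frac{\sqrt2\,\nu(w)}{\sqrt K}+\frac{\sqrt L\,\|w\|_\Lambda}{K}\Big)+\frac{5\rho(w)^2\beta_wD^2}{K},$$
*where $\nu(w)^2=\sup_{x\in\mathcal X}\big(\operatorname{Var}\langle w,Y\rangle+D^2\,\mathbb E\|Jw-\nabla f_w(x)\|^2\big)$.*

Appendix C contains the proof. With the natural list $\mathcal W$, the leading term of the bound on $\mathrm{MG}(\bar x)$ is $\tilde O(\max_i\sigma(e_i)/\sqrt K)$. If the objectives are as in part (2) and have independent unit noise, the same run has average gap with leading term $\tilde O(1/\sqrt{mK})$.

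### 5.2 Reduction Approach: Dominating Every Weighting

The first two lemmas say that the base weights and the corrections accumulate little noise. They hold on every trajectory and are proved in Appendix B. We define $c_{K+1}$, $u_{K+1}$ and $A_{K+1}$ by the formulas of the algorithm.

**Lemma 2 (Base weights).** *For $k\le K+1$:*

- *(a) $u_k\ge1/c_k>0$.*
- *(b) $\|u_k\|_{V_k}^2+\sum_{t<k}\|u_t\|_{H_t}^2\le1$.*
- *(c) $\langle c_k,w\rangle\le M\|w\|_{V_k}$ for all $w$.*
- *(d) $c_k\le\sqrt{kmM}\,c_1$.*

**Lemma 3 (Corrections).** *For every $j\in\mathcal I$, we have $y_{k,j}^2\le h_{k,j}\le1$ and $\sum_{k\le K}h_{k,j}\le2L$.*

It follows that the algorithm is well defined. Since $u_k>0$, step 3 has a strictly positive feasible point, so $p_k>0$. In step 5, $|a_{k,j}|\le\frac12\sqrt{h_{k,j}}\le\frac12$.

Lemma 2 also suggests the exponent. By (a) and (c), a weighting with $\|w\|_{V_k}\le1$ exceeds $\tau u_k$ in at most $M/\tau$ coordinates. Because gaps are nonnegative, $u_k$ controls the other coordinates at a price $\tau$. Learning the sparse remainder should cost about $\sqrt{M/\tau}$, and the two costs balance at $\tau=M^{1/3}$. The next lemma realizes this trade-off with only $m$ correction vectors, even as $V_k$ changes.

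Call a sequence $p_1^*,\dots,p_K^*$ of probability vectors on $\mathcal I$ *admissible* if $u_k+Q_kp_k^*\ge0$ for all $k$ and
$$\sum_{k=1}^K\sum_{j\ne0}(p^*_{k,j}-p^*_{k-1,j})_+\le1,\qquad\text{where }p_0^*:=0.\tag{4}$$

**Lemma 4 (Domination).** *If $w\ge0$ and $\|w\|_{V_{K+1}}\le\kappa$, there is an admissible sequence with $u_k+Q_kp_k^*\ge w$ for every $k\le K$.*

*Proof.* Set $\mu_0=r_0=0$ and $V_0=A_0=0$. Given $\mu_{k-1}$, let
$$\tilde r_k=A_k^{-1}(V_kw-\mu_{k-1}),$$
and let $r_k$ be the projection of $\tilde r_k$ onto $\{r:r\le1/c_k\}$ in the norm $\|\cdot\|_{A_k}$.

The optimality conditions give $d_k:=A_k(\tilde r_k-r_k)\ge0$, with $r_{k,j}=1/c_{k,j}$ whenever $d_{k,j}>0$. Put $\mu_k=\mu_{k-1}+d_k$. Then
$$A_kr_k=V_kw-\mu_k,\qquad \|\tilde r_k\|_{A_k}^2\ge\|r_k\|_{A_k}^2+2\langle d_k,1/c_k\rangle.\tag{5}$$

Let $E_k=V_k-V_{k-1}\succeq0$. We have $A_k\tilde r_k=A_{k-1}r_{k-1}+E_kw$. Since $c_k$ is nondecreasing, we also have $A_{k-1}+E_k\preceq A_k$. Hence
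$$\|\tilde r_k\|_{A_k}^2=\tilde r_k^\top A_{k-1}r_{k-1}+\tilde r_k^\top E_kw\le\tfrac12\|\tilde r_k\|_{A_k}^2+\tfrac12\|r_{k-1}\|_{A_{k-1}}^2+\tfrac12\|w\|_{E_k}^2 .$$
Combining this with (5) and summing over $k$ yields
$$2\sum_{k\le K}\langle d_k,1/c_k\rangle\le\|w\|_{V_K}^2\le\kappa^2.\tag{6}$$

Set $p^*_{k,v}=0$ for $v\in\mathcal W$, and for $j\in[m]$ set
$$p^*_{k,j}=\kappa^2c_{k,j}w_j+\frac{\mu_{k,j}}{\kappa^2c_{k,j}}\ge0 .$$
The first term is nondecreasing in $k$. The second increases by at most $d_{k,j}/(\kappa^2c_{k,j})$ at step $k$. By Lemma 2(c) and (6), the sum in (4) is at most
$$\kappa^2\langle c_K,w\rangle+\tfrac12\le\kappa^3M+\tfrac12=1.$$
In particular $\sum_{j\ne0}p^*_{k,j}\le1$, and we put the remaining mass on index $0$.

Finally, (5) gives
$$Q_kp_k^*=A_k^{-1}\big((A_k-V_k)w+\mu_k\big)=w-r_k .$$
Since $r_k\le1/c_k\le u_k$, we obtain $u_k+Q_kp_k^*\ge w\geq 0$. ∎

It remains to compete with admissible sequences, which is a tracking problem with $N$ experts.

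**Lemma 5 (Tracking).** *With probability at least $1-\delta$, every admissible sequence satisfies*
$$\sum_{k\le K}\langle u_k+Q_kp_k^*,\Delta(x_k)\rangle\le40L .$$

The sequence may depend on the entire trajectory. See Appendix C for the proof.

### 5.3 Computational Complexity

Besides the projection onto $\mathcal X$, an iteration forms $J_k^\top J_k$ in $O(nm^2)$ operations, as `PAMOO` does. It then inverts two $m\times m$ matrices and solves two convex programs, in $m$ and $N$ variables. The cost of these steps is independent of $n$. The analysis assumes that the programs are solved exactly.

## 6 Relaxing the AMOO Assumption: Attainable Targets

Suppose the numbers $f_i^\star$ are only targets. That is, $\Delta(x_\star)=0$ for some $x_\star$, but $\Delta$ may have negative entries elsewhere. The reduction of Kretzu et al. to online learning still applies in this setting. Our argument does not, since domination requires $\Delta\ge0$. The next result shows that the difference is real.

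**Proposition 2.** *Let $m$ be even and $K\ge m$. For every algorithm there are affine objectives with jointly attained targets on which $\mathrm{NMG}(\hat x)\ge c\sqrt m$ with probability at least $1/4$.*

The proof is in Appendix D. Together with Theorem 2, it shows that a shared minimizer is worth a factor of at least $m^{1/6}$, up to logarithms, over joint feasibility.

## 7 Conclusions, Limitations & Future Work

In stochastic convex AMOO, matching the SGD guarantee of every weighting costs a factor $m^{1/3}$ up to logarithms. A reweighted SGD method attains this factor without knowing the noise covariance.

The result assumes known optimal values and a bounded domain, and we have not tested the method experimentally. The logarithmic factors in the two theorems differ. Theorem 1 uses rare large gradients with bounded second moment. If $\Lambda$ is held fixed as $K$ grows, our results only place the exponent between $1/4$ and $1/3$. Determining it in that regime, and treating non-convex objectives, remain open.

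## References

- A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT, 2022.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- E. M. Chayti, A. Mirrokni and M. Jaggi. Geometry-aware multi-objective optimization: norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: a proof by AI. arXiv:2607.18174, 2026.
- A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.
- Y. Efroni et al. Aligned multi objective optimization. arXiv:2502.14096, 2025.
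- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.
- B. Kretzu, K. Ullrich and Y. Efroni. Simple optimizers for convex aligned multi-objective optimization. arXiv:2509.05811, 2025.
- A. Navon et al. Multi-task learning as a bargaining game. ICML, 2022.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML, 2014.
- J. Tropp. Freedman's inequality for matrix martingales. arXiv:1101.3039, 2011.
- L. Zhang, H. Bai, W.-W. Tu, P. Yang and Y. Hu. Efficient stochastic approximation of minimax excess risk optimization. arXiv:2306.00026, 2023.

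## Appendix A: Auxiliary Lemma for the Lower Bound

*Proof of Lemma 1.* The oracle is defined for every $\theta$, typical or not. Each answer is generated from $m+m^2+1$ independent binary draws.

Define a *blind run* of the algorithm as follows. At a query $(\xi,\zeta)$, make these draws with the probabilities that belong to $(\xi,0)$. Report a zero $\zeta$-block even if a reveal is drawn. The blind run is independent of $j_\star$.

**Step 1: the posterior in the blind run.** At $s=0$ we have $z=\xi/r$. Thus the law of the $\xi$-block does not depend on $\theta$. Moreover, $Y_i$ has mean $\epsilon'\theta_i+\phi_i(\xi)$, where $\epsilon'=\epsilon\psi(1)\le\epsilon$ and $\phi_i\in[0,B/2]$ does not depend on $\theta$.

The likelihood therefore factorizes over $i$. Given the algorithm's random seed and the answers before query $k$, the $\theta_i$ are independent, with odds
$$\frac1{b-1}\prod_{t<k}(1+U_{t,i}),\qquad U_{t,i}=\frac{\epsilon'Y_{t,i}}{B^2+Y_{t,i}\phi_i(\xi_t)} .$$

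We have $|U_{t,i}|\le2\epsilon/B$. Given $\theta$ and the past, $U_{t,i}$ has mean zero if $\theta_i=0$. If $\theta_i=1$, its mean equals its second moment under $\theta_i=0$, which is at most $4\epsilon^2/B^2$. In both cases the conditional means sum to at most $1/2$. The maximal Azuma–Hoeffding inequality gives
$$\Pr\Big(\max_{k\le K}\sum_{t<k}U_{t,i}>1\Big)\le\exp\Big(-\frac{B^2}{32K\epsilon^2}\Big)\le m^{-2}.$$

Let $G_k$ be the event that all posterior means before query $k$ are at most $3/b$. Since $1+U\le e^U$, all the events $G_k$ hold together with probability at least $1-1/m$.

**Step 2: reveals are rare in the blind run.** Let $P$ index $b$ smallest coordinates of $z=\xi_k/r$. Taking $\alpha$ uniform on $P$ gives
$$\Phi(z)\ge-\frac1b\sum_{i\in P}z_i-\frac1{2b}.$$
For $i\notin P$ it follows that $z_i+\Phi(z)+2/b\ge1/b$, so $t_i=1$.

At $s=0$, equation (2) reads $g_i=\epsilon[\gamma+(1-t_i)(\theta_i-\gamma)]$. Using $\|\mathbf 1\|_{\Sigma^{-1}}\le b$ and $\Sigma\succeq I$, we obtain
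$$\|g\|^2_{\Sigma^{-1}}\le2\epsilon^2\Big(b^2\gamma^2+\sum_{i\in P}(\theta_i-\gamma)^2\Big)\le\epsilon^2\Big(4b^2\gamma^2+2\sum_{i\in P}\theta_i\Big).$$

Both $P$ and $\alpha(z)$ are determined by the past. On $G_k$, the posterior mean of $\sum_{i\in P}\theta_i$ is at most $3$. The variable $b\gamma=b\langle\alpha,\theta\rangle+2$ has posterior mean at most $5$ and variance at most $3b\|\alpha\|^2\le3$. Hence the posterior mean of $\pi$ is at most
$$(1+4\cdot28+6)\epsilon^2=119\epsilon^2 .$$
The probability of drawing any reveal is therefore at most $1/m+119K\epsilon^2\le1/m+0.012$.

**Step 3: coupling.** By (1) and (2), the probability of each binary draw is Lipschitz in $s\in[-1,1]$. The Lipschitz constant depends only on $m$ and $K$. Couple the real and blind runs by using the same seed and the same uniform variables for all draws.

If the runs agree before query $k$, their draws at that query differ with probability at most $C_{m,K}|\zeta_{k,j_\star}|$, where $\zeta_k$ is the blind query. Independence of $j_\star$ gives $\mathbb E|\zeta_{k,j_\star}|\le d^{-1/2}$. Thus the runs differ with probability at most
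$$0.012+1/m+KC_{m,K}/\sqrt d .$$

The blind output has $\hat\zeta_{j_\star}>1/2$ with probability at most $4/d$. By Chebyshev's inequality, $\theta$ is atypical with probability at most $4b/m$. For large $m$, and then large $d$, these probabilities sum to at most $0.1$. ∎

## Appendix B: Auxiliary Lemmas for the Weights

We use the following fact. If $0\preceq H\preceq A$ and $A\succ0$, then
$$(A+H)^{-1}\preceq A^{-1}-\tfrac12A^{-1}HA^{-1}.\tag{7}$$
It follows from $(1+t)^{-1}\le1-t/2$ on $[0,1]$. Note also that $H_k\preceq\Lambda\preceq V_k\preceq k\Lambda$.

*Proof of Lemma 2.* The optimality conditions in step 1 say that $u_{k,i}\ge1/c_{k,i}$, with equality if $c_{k,i}>c_{k-1,i}$. This proves (a) and shows that $u_1=1/c_1$.

Let $P_k=\|u_k\|_{V_k}^2=M^{-2}c_k^\top V_k^{-1}c_k$, so $P_1=m/M$. Convexity of $c\mapsto c^\top V_{k+1}^{-1}c$ gives
$$P_{k+1}\le M^{-2}c_k^\top V_{k+1}^{-1}c_k+\frac2M\langle u_{k+1},c_{k+1}-c_k\rangle .$$
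By (7), the first term is at most $P_k-\frac12\|u_k\|_{H_k}^2$. By the equality condition,
$$\langle u_{k+1},c_{k+1}-c_k\rangle=\sum_i\Big(1-\frac{c_{k,i}}{c_{k+1,i}}\Big)\le\sum_i\log\frac{c_{k+1,i}}{c_{k,i}}.$$
With $S_k=\sum_{t<k}\|u_t\|_{H_t}^2$, summation yields
$$P_k+\tfrac12S_k\le\frac mM+\frac2M\sum_i\log\frac{c_{k,i}}{c_{1,i}}.\tag{8}$$

Cauchy–Schwarz and $V_k\preceq kV_1$ give
$$\sum_i\frac{c_{k,i}}{c_{1,i}}=Mu_k^\top V_ku_1\le\sqrt{kmMP_k}.\tag{9}$$
Put $z=MP_k/m$. By Jensen's inequality and (9), the right side of (8) is at most $\frac mM(1+\log k+\log z)$. Since $\log z\le z/2-1+\log2$, we conclude that
$$P_k+S_k\le\frac{2m}M\log(2k)\le1 .$$
This is (b). Part (c) follows from $c_k=MV_ku_k$ and Cauchy–Schwarz. Part (d) follows from (9). ∎

*Proof of Lemma 3.* The inequality $y_{k,j}^2\le h_{k,j}$ follows from $Y_kY_k^\top\preceq H_k$. The index $0$ is trivial.

For $j\in[m]$, let $\alpha_k=(A_k^{-1})_{jj}$. The definition of $A_k$ implies $\kappa^4c_{k,j}^2\alpha_k\le1$. Hence
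$$h_{k,j}\le\|q_{k,j}\|_{A_k}^2=\kappa^4c_{k,j}^2\alpha_k\le1.$$
Since $A_{k+1}\succeq A_k+H_k$, (7) gives
$$h_{k,j}\le2\kappa^4c_{k,j}^2(\alpha_k-\alpha_{k+1})\le2\Big(1-\frac{\alpha_{k+1}}{\alpha_k}\Big)\le2\log\frac{\alpha_k}{\alpha_{k+1}}.$$
Lemma 2(d) implies $A_{K+1}\preceq(K+1)mM\,A_1$. Moreover $(K+1)mM\le4m^2K^2\le e^L$. So the sum over $k$ is at most $2L$.

For $v\in\mathcal W$, we have $1+h_{k,v}=\|v\|^2_{V_{k+1}}/\|v\|^2_{V_k}\le2$. Since $t\le2\log(1+t)$ on $[0,1]$, the sum over $k$ is at most $2\log(K+1)\le2L$. ∎

## Appendix C: Proof of Theorem 2

We use one scalar concentration bound. If $X_k$ is adapted and $|X_k|\le B$, then with probability at least $1-e^{-L}$,
$$\sum_k\mathbb E_kX_k\le\sum_kX_k+\frac1{2B}\sum_kX_k^2+2BL.\tag{10}$$
To prove it, let $Z_k=X_k/(2B)$. The inequality $e^{-z-z^2}\le1-z$ for $|z|\le\frac12$ shows that $\exp\sum_k(\mathbb E_kZ_k-Z_k-Z_k^2)$ is a supermartingale. Markov's inequality then gives (10).

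*Proof of Lemma 5.* We apply (10) at most $2+NK^2\le\delta e^L$ times, to sequences that do not depend on $p^*$. Work on the event that all these applications succeed.

**Step 1: the SGD iterates.** Let
$$X_k=\langle J_kw_k,x_k-x_\star\rangle-\langle w_k,Y_k\rangle.$$
Convexity, alignment and $w_k\ge0$ give $\mathbb E_kX_k\ge0$. By Lemmas 2 and 3,
$$\|w_k\|_{H_k}^2\le2\|u_k\|_{H_k}^2+2\langle p_k,h_k\rangle\le4,\qquad X_k^2\le2\|w_k\|_{H_k}^2\le8 .$$
The usual expansion of $\|x_{k+1}-x_\star\|^2$ gives
$$\sum_k\langle J_kw_k,x_k-x_\star\rangle\le\tfrac12+\tfrac12\sum_k\|w_k\|_{H_k}^2 .$$
Combining this with (10) for $B=4$,
$$\sum_k\langle w_k,Y_k\rangle\le\tfrac12+\tfrac34\sum_k\|w_k\|_{H_k}^2+8L\le2+\tfrac32\sum_k\langle p_k,h_k\rangle+8L .$$
By the definitions of $w_k$ and $a_k$, this says
$$\sum_k\langle u_k,Y_k\rangle+5\sum_k\langle p_k,a_k\rangle\le2+8L.\tag{11}$$

**Step 2: the mixture.** Let $p^*$ be admissible, and let $\lambda_k=-\log\tilde p_k\in[0,L]^N$. Since $p_k^*$ is feasible in step 3, first-order optimality gives
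$$\langle p_k^*,\log p_k-\log\tilde p_k\rangle\ge\mathrm{KL}(p_k\|\tilde p_k)\ge0 .$$
We have $\log(1+a_{k,j})\ge a_{k,j}-a_{k,j}^2\ge a_{k,j}-h_{k,j}/4$ and $-\log(1-1/K)\le2/K$. Step 5 of the algorithm therefore yields
$$\langle p_k^*,a_k-\tfrac14h_k\rangle\le\langle p_k,a_k\rangle+\langle p_k^*,\lambda_k-\lambda_{k+1}\rangle+2/K .$$

By (4), the coordinates $j\ne0$ of $p^*$ have total increase at most $1$, and hence total decrease at most $1$. So coordinate $0$ has total increase at most $2$, counting its initial value. Summation by parts gives
$$\sum_k\langle p_k^*,\lambda_k-\lambda_{k+1}\rangle\le\sum_k\langle p_k^*-p_{k-1}^*,\lambda_k\rangle\le3L.$$
Sum the per-round inequality, multiply by $5$, and use (11):
$$\sum_k\langle u_k,Y_k\rangle+\sum_k\langle p_k^*,y_k-\tfrac{11}4h_k\rangle\le12+23L.\tag{12}$$

**Step 3: from observed to true gaps.** Apply (10) with $B=1$ to $\langle u_k,Y_k\rangle$. With Lemma 2(b), this gives
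$$\sum_k\langle u_k,\Delta(x_k)\rangle\le\sum_k\langle u_k,Y_k\rangle+\tfrac12+2L .$$
Apply (10) also for each $j\ne0$ and each interval $T\subseteq[K]$:
$$\sum_{k\in T}\big(\langle q_{k,j},\Delta(x_k)\rangle-y_{k,j}-\tfrac12h_{k,j}\big)\le2L .$$

Decomposing into level sets writes $k\mapsto p^*_{k,j}$ as a nonnegative combination of indicators of intervals. The coefficients sum to the total increase of this sequence. By (4),
$$\sum_k\langle Q_kp_k^*,\Delta(x_k)\rangle\le\sum_k\langle p_k^*,y_k+\tfrac12h_k\rangle+2L .$$

Condition (4) also gives $\sum_{j\ne0}\max_kp^*_{k,j}\le1$. So Lemma 3 implies $\sum_k\langle p_k^*,h_k\rangle\le2L$. Combining these bounds with (12),
$$\sum_k\langle u_k+Q_kp_k^*,\Delta(x_k)\rangle\le12.5+27L+\tfrac{13}4\cdot2L\le40L,$$
because $L\geq2$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 5, and put $T_w=\sum_k\langle w,\Delta(x_k)\rangle$.

For nonzero $w\ge0$, apply Lemma 4 to $\kappa w/\|w\|_{V_{K+1}}$. For $w\in\mathcal W$, instead let every $p_k^*$ be the point mass at the index $w$. This sequence is admissible, and $u_k+Q_kp_k^*\ge w/\|w\|_{V_{K+1}}$. Since $\Delta(x_k)\ge0$, Jensen's inequality and Lemma 5 give, in both cases,
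$$K\langle w,\Delta(\bar x)\rangle\le T_w\le\rho(w)\,\|w\|_{V_{K+1}}.\tag{13}$$

To bound $V_{K+1}$ we use Tropp (2011, Corollary 1.5 and Lemma 2.1). If $X_k$ are adapted symmetric $m\times m$ matrices, $W_k$ are predictable, and $\log\mathbb E_ke^{X_k}\preceq W_k$, then $\operatorname{tr}\exp\sum_k(X_k-W_k)$ is a supermartingale with initial value $m$.

Take $X_k=\Lambda^{-1/2}H_k\Lambda^{-1/2}$. Since $0\preceq X_k\preceq I$, we have $e^{X_k}\preceq I+2X_k$, so $W_k=2\mathbb E_kX_k$ is valid. By Markov's inequality, with probability at least $1-\delta$,
$$V_{K+1}\preceq2\sum_k\mathbb E_kH_k+\big(1+\log(m/\delta)\big)\Lambda\preceq2\sum_k\mathbb E_kH_k+L\Lambda.\tag{14}$$
Equations (13) and (14) prove part (1).

For part (2), write $\Delta_w=\langle w,\Delta(x_k)\rangle$. Smoothness gives $\|\nabla f_w(x_k)\|^2\le2\beta_w\Delta_w$ and $\Delta_w\le\beta_wD^2/2$. Hence
$$\mathbb E_k\,w^\top H_kw\le\nu(w)^2+\tfrac52\beta_wD^2\Delta_w .$$
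By (13) and (14),
$$T_w\le\rho(w)\sqrt{2K\nu(w)^2+L\|w\|_\Lambda^2}+\rho(w)\sqrt{5\beta_wD^2T_w}.$$
The last term is at most $\frac12T_w+\frac52\rho(w)^2\beta_wD^2$. Rearranging and dividing by $K$ proves part (2). ∎

## Appendix D: Proofs of Propositions 1 and 2

In both proofs $\epsilon=1/(100\sqrt K)$.

*Proof of Proposition 1.* Draw $u\in\{\pm1\}$ uniformly, and draw the $\theta_i$ independently from Bernoulli$(m^{-1/2})$. Let $f_i(x)=\epsilon\theta_i(1-ux)$ on $[-1,1]$. These objectives are aligned at $x_\star=u$.

Let all entries of $Y$ and $J$ be independent signs with the correct means. Then $H\preceq5mI$ and $\sigma(w)^2\le6\|w\|^2$. So $R_K(w)\le5\|w\|/\sqrt K$.

Each entry for objective $i$ can be generated as the product of two independent signs. The first is a *source* sign with mean $2\epsilon\theta_i$. The second has mean $(1-ux)/2$ or $-u/2$. If all source signs were fair, the transcript would be independent of $u$.

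After averaging over $\theta$, the $\chi^2$-divergence of the $2Km$ source signs from fair signs is
$$\Big(1+\tfrac1m\big((1+4\epsilon^2)^{2K}-1\big)\Big)^m-1\le10^{-3}.$$
The total variation distance is thus at most $0.02$, so $\Pr(u\hat x\le0)\ge0.48$.

For large $m$, with probability at least $0.4$ we have both $u\hat x\le0$ and $|\theta|\ge\sqrt m/2$. Taking $w=\theta$ then gives $\mathrm{NMG}(\hat x)\ge\sqrt{|\theta|}/500$. Averaging yields a fixed instance. ∎

*Proof of Proposition 2.* Let $n=m/2$ and $\mathcal X=[-1,1]^n$, and draw $\theta\in\{\pm1\}^n$ uniformly. Take zero targets and
$$\Delta(x)=\epsilon\,(x-\theta,\ \theta-x).$$
Let $J$ be exact, and let the $Y_i$ be independent signs with the correct means. Then $\Lambda=2mI$ is valid and $R_K(w)\le3\|w\|/\sqrt K$. Choosing $w=\Delta(\hat x)_+$ gives
$$\mathrm{NMG}(\hat x)\ge\|\hat x-\theta\|/300 .$$

Flipping one $\theta_j$ changes two means by $2\epsilon$ at each query. The Kullback–Leibler divergence between the two transcripts is therefore at most $11K\epsilon^2$. By Pinsker's inequality, $\Pr(\theta_j\hat x_j\le0)\ge0.48$ for each $j$.

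Consequently, with probability at least $(0.48-0.25)/0.75>1/4$, at least $n/4$ coordinates satisfy $|\hat x_j-\theta_j|\ge1$. On this event $\mathrm{NMG}(\hat x)\ge\sqrt n/600$. Averaging yields a fixed instance. ∎
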